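# Lossless Polynomial Safety Layers for State-Dependent Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safety layer built from additions and multiplications can keep the output of a neural network feasible, but it may also put feasible outputs out of reach. We study when this loss can be avoided for a state-dependent constraint with a compact semialgebraic graph. The layer is one polynomial in the state and in a bounded network output, which may have more components than the action. Suppose the feasible sets admit a uniform continuous inward direction. We prove that a layer whose range equals the feasible set at every state exists if and only if three conditions hold. The sets are connected, a continuous safe feedback exists, and every feasible output extends to an affine feedback that is feasible up to a second-order error, with uniform constants. For convex sets with nonempty interior, the last condition alone is necessary and sufficient. It then yields one fixed layer that stays within a prescribed distance of the projection and preserves universal approximation. A union of smoothly and algebraically moving ellipsoids has a lossless layer whenever its overlap graph stays connected. For intersections with nonempty interior, we give a matrix inequality that is sufficient, and necessary away from the boundary of the state set. The general results do not bound the degree. For intersections with uniformly independent active gradients and a given interior point, we give an explicit layer of logarithmic depth.

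**Keywords:** safety filters, hard output constraints, polynomial networks, universal approximation, parametrization of set-valued maps, overlapping ellipsoids

## 1 Introduction

A layer that enforces a constraint also restricts what a policy can learn. If it cannot return some feasible command, no amount of data will make the policy apply that command. Commands on the boundary of the feasible set are the most exposed, and an optimal controller uses them whenever a constraint is active.

Findeisen et al. (2026) construct a safety layer for one ellipsoid by unrolling the polynomial iteration of Schlor et al. (2025). Polynomial layers suit fixed-latency hardware and encrypted evaluation. Their layer leaves feasible proposals unchanged when its coefficients are recomputed at each evaluation, which takes eigenvalues, a square root and divisions. With coefficients fixed for the whole range of proposals, it was too conservative in their experiments. They leave the treatment of several overlapping ellipsoids open.

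We ask when a single polynomial in the state and the network output can have exactly the feasible set as its range at every state. We call such a layer lossless. Approximation theory does not settle this question, since an arbitrarily small error can violate the constraint or remove boundary points. Under a constraint qualification, we give necessary and sufficient conditions. They show that, under this qualification, a lossless polynomial layer exists as soon as a lossless twice continuously differentiable layer does. For ellipsoids, the outcome reverses the usual role of convexity. Unions with a connected overlap graph always have a lossless layer, even if holes open and close as the state varies. Intersections can fail to have one, already for two moving intervals.

Nonpolynomial layers with representation or approximation guarantees are available (Tordesillas et al., 2023; Min and Azizan, 2024). Lipschitz set-valued maps with compact convex values have Lipschitz parametrizations (Ornelas, 1990), but parametrizations that are differentiable in the state need not exist (Cannarsa and Wolenski, 2011). A scalar precursor of our result is that a maximum of a compact family of $C^2$ functions is locally a maximum of quadratics (Rockafellar, 1982). For one fixed set, Kubjas et al. (2016) asked for polynomial maps from a ball onto polygons. Fernando and Ueno (2023) constructed such maps for suitably connected unions of polytopes, ellipsoids and other building blocks. We borrow their idea of joining pieces along an additional variable. Carbone and Fernando (2024) characterized the images of a ball under analytic semialgebraic maps, and we use their theorem as a tool. These results on images do not allow the set to vary with a state that the layer must take as given.

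Section 2 gives the construction and the characterization. Section 3 applies them to overlapping ellipsoids and gives an explicit layer for intersections.

## 2 Safety layers from polynomial feedbacks with exact range

Let $X\subset\mathbb R^k$ be the set of states and $\mathcal C(x)\subset\mathbb R^n$ the nonempty set of feasible outputs at $x\in X$. Throughout, the graph
$$\Gamma=\{(x,u):x\in X,\ u\in\mathcal C(x)\}$$
is compact and semialgebraic, that is, described by a finite Boolean combination of polynomial inequalities. For $E\subset X\times\mathbb R^n$ we write $E_x=\{u:(x,u)\in E\}$. A *feedback* is a continuous map $v:X\to\mathbb R^n$, and feedbacks carry the supremum norm. A feedback is *safe* if its graph lies in $\Gamma$. All arithmetic is exact.

The network supplies a vector $z$ in a closed box $Z$. We call its components *channels*. A *polynomial safety layer* is a polynomial map $S(x,z)$ with $S(x,Z)\subset\mathcal C(x)$ for all $x\in X$. Since $4ab=(a+b)^2-(a-b)^2$, it is a feedforward network with square activations. The layer is

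- *lossless* if $S(x,Z)=\mathcal C(x)$ for every $x\in X$;
- *universal* if for every $\eta>0$ there is a continuous $\zeta:\Gamma\to Z$ with $\|S(x,\zeta(x,u))-u\|\le\eta$ on $\Gamma$.

The layer does not depend on $\eta$. By compactness, a universal layer is lossless.

The decisive property is the following *tangency condition*. There is a constant $K$ such that every $(a,b)\in\Gamma$ has a matrix $A\in\mathbb R^{n\times k}$ with
$$\|A\|\le K,\qquad \operatorname{dist}\big(b+A(x-a),\,\mathcal C(x)\big)\le K\|x-a\|^2\quad\text{for all }x\in X. \tag{1}$$

### 2.1 Polynomial layer through prescribed outputs

In our construction, the channels select a feedback that passes through a prescribed output at one state and moves into the interior at all other states. The parameters of this feedback are algebraic functions, which the layer cannot evaluate. Two channels therefore guess a root and a reciprocal. The layer improves both guesses by a Newton step and retreats into the interior in proportion to the squared residual. Correct guesses cause no retreat.

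A *Nash map* is a real-analytic map with a semialgebraic graph. Besides the basic properties of semialgebraic sets, we use two facts.

**(F1)** A compact semialgebraic set $\Theta$ of dimension at most $r$, where $r\ge1$, is a finite union of sets $f(B)$. Here $B$ is the closed unit ball of $\mathbb R^r$ and each $f:\mathbb R^r\to\Theta$ is Nash. Indeed, $\Theta$ is a finite union of compact semialgebraic sets connected by analytic paths (Fernando, 2018, Theorem 9.2). Each of these is a Nash image of $B$ (Carbone and Fernando, 2024, Theorem 1.19 of the arXiv version). Precomposing with $\xi\mapsto2\xi/(1+\|\xi\|^2)$ makes all values lie in $\Theta$.

**(F2)** Let $f$ be Nash near $\xi_0\in\mathbb R^r$. There are a scalar Nash function $\tau^*$, polynomials $h,q$ and a polynomial map $\alpha$ such that, near $\xi_0$,
$$h(\xi,\tau^*(\xi))=0,\qquad (q\,\partial_\tau h)(\xi,\tau^*(\xi))\ne0,\qquad f(\xi)=(\alpha/q)(\xi,\tau^*(\xi)).$$
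This is the description of Nash germs by standard étale extensions (Bochnak et al., 1998, Chapter 8).

Fix $t_0>0$. For $\theta=(a,b,A,d)$ with $d\in\mathbb R^n$, put $\ell_\theta(x)=b+A(x-a)$ and define the *tip*
$$P(\theta)=\big\{(x,u)\in X\times\mathbb R^n:\ \|u-\ell_\theta(x)-td\|<t\ \text{ for some }t\text{ with }\|x-a\|^2<t<t_0\big\}.$$
This set is open in $X\times\mathbb R^n$. It is conical in $u$ and parabolic in $x$, with apex $(a,b)$. We say that a set $T$ has *uniform tips* in $\Omega$ if, for some $t_0$ and $K'$, every $(a,b)\in T$ has $A,d$ of norm at most $K'$ with $P(a,b,A,d)\subset\Omega$.

**Theorem 1 (Layer through prescribed outputs).** *Let $\Omega$ be semialgebraic and open in $X\times\mathbb R^n$. Suppose every $\Omega_x$ is connected and $\Omega$ contains the graph of a feedback. Let $T\subset X\times\mathbb R^n$ be compact and semialgebraic, of dimension at most $r$ with $r\ge1$, and with uniform tips in $\Omega$. Then there is a polynomial map $S$ with $r+3$ channels such that*
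$$T_x\subset S(x,Z)\subset T_x\cup\Omega_x\qquad\text{for all }x\in X.$$

**Proof.** Call a feedback *strict* if its graph lies in $\Omega$. The strict feedbacks form an open set. Fix one, $v_0$, and let $\mathcal V$ be its path component, which is also open.

Every $(a,u)\in\Omega$ lies on the graph of a member of $\mathcal V$. To see this, join $v_0(a)$ to $u$ by a path $\gamma:[0,1]\to\Omega_a$. Let $\phi:X\to[0,1]$ be continuous with $\phi(a)=1$. If its support is close enough to $a$, the feedbacks
$$x\mapsto\gamma(t\phi(x))+v_0(x)-v_0(a),\qquad 0\le t\le1,$$
are strict. They join $v_0$ to a feedback through $(a,u)$.

The tuples $\theta$ with $(a,b)\in T$, $\|A\|,\|d\|\le K'$ and $P(\theta)\subset\Omega$ form a bounded semialgebraic set. It is closed, because a point of $P(\theta)$ belongs to $P(\theta')$ for all $\theta'$ near $\theta$. Select the lexicographically smallest tuple over each point of $T$, and let $\Theta$ be the closure of this selection. Then $\Theta$ is compact and semialgebraic, has dimension at most $r$, and projects onto $T$.

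*Step 1: feedbacks through an apex.* Fix $\theta_0=(a_0,b_0,A_0,d_0)\in\Theta$ and put $t_1=t_0/2$. Since $(a_0,b_0+t_1d_0)\in\Omega$, the Weierstrass theorem gives a polynomial $v\in\mathcal V$ with $\|v(a_0)-b_0-t_1d_0\|<t_1/2$. Choose $\varrho>0$ with $\varrho^2<t_1/2$ and a neighborhood $\Theta_0$ of $\theta_0$ in $\Theta$ such that
$$\|v(x)-\ell_\theta(x)-t_1d\|<t_1/2\qquad\text{for }\theta\in\Theta_0,\ \|x-a\|\le\varrho. \tag{2}$$
Choose $0<\delta\le t_1/2$ such that $(x,u)\in\Omega$ whenever $x\in X$ and $\|u-v(x)\|\le2\delta$. With $\omega>\operatorname{diam}X$, set
$$\kappa(x)=\big(1-\|x-a\|^2/\omega^2\big)^j,\qquad s_\theta=v+\kappa\,(\ell_\theta-v).$$
The map $s_\theta(x)$ is polynomial in $(x,\theta)$, and $s_\theta(a)=b$. We have $1-\kappa\ge\|x-a\|^2/(\omega^2/j+\|x-a\|^2)$. Thus one sufficiently large integer $j$ gives, for all $\theta\in\Theta_0$ and $x\in X$,
$$(1-\kappa)t_1>\|x-a\|^2\ \text{ if }0<\|x-a\|\le\varrho,\qquad \kappa\|\ell_\theta-v\|\le\delta\ \text{ if }\|x-a\|>\varrho. \tag{3}$$

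Call a feedback $s$ *anchored at $v$* if its graph lies in $T\cup\Omega$ and
$$(1-t)s+t(v+e)\ \text{ is strict for all }0<t\le1\text{ and all feedbacks }e\text{ with }\|e\|\le\delta. \tag{4}$$
We claim that $s_\theta$ is anchored at $v$ for $\theta\in\Theta_0$. For $0\le t\le1$, the expression in (4) equals
$$(1-\mu)\ell_\theta+\mu v+te,\qquad \mu=1-(1-t)\kappa\ge\max(t,1-\kappa).$$
If $\|x-a\|>\varrho$, its value is within $2\delta$ of $v(x)$ by (3). Now let $\|x-a\|\le\varrho$ and $(t,x)\ne(0,a)$. Then $\|x-a\|^2<\mu t_1<t_0$. By (2), the value differs from $\ell_\theta(x)+\mu t_1d$ by less than $\mu t_1/2+t\delta\le\mu t_1$. It therefore lies in $P(\theta)_x\subset\Omega_x$. For $(t,x)=(0,a)$ the value is $b\in T_a$. This proves the claim.

Note that if $s$ is anchored at $v$, so is every feedback of the form (4), because composing two such convex combinations gives another one.

*Step 2: guessing the parameters.* Cover $\Theta$ as in (F1). Fix one map $f$ and a point $\xi_0\in B$, and apply Step 1 at $\theta_0=f(\xi_0)$. With the notation of (F2), put $H=q\,\partial_\tau h$ and $\nu^*(\xi)=1/H(\xi,\tau^*(\xi))$. Define the following polynomials in the $r+2$ variables $(\xi,\tau,\nu)$:
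$$\begin{aligned}
\tau^+&=\tau-\nu\,(qh)(\xi,\tau), &\qquad \nu^+&=\nu\big(2-\nu H(\xi,\tau^+)\big),\\
\hat\theta&=\nu^+\,(\alpha\,\partial_\tau h)(\xi,\tau^+), & \rho&=h(\xi,\tau)^2+\big(1-\nu H(\xi,\tau)\big)^2.
\end{aligned}$$
Let $\Delta=|\tau-\tau^*(\xi)|+|\nu-\nu^*(\xi)|$, and work near the base point $(\xi_0,\tau^*(\xi_0),\nu^*(\xi_0))$. With $h'=\partial_\tau h(\xi,\tau^*(\xi))$ we have
$$h=h'(\tau-\tau^*)+O(\Delta^2),\qquad \nu q=1/h'+O(\Delta).$$
Hence $\tau^+=\tau^*+O(\Delta^2)$. It follows that
$$\nu^+=\nu(2-\nu/\nu^*)+O(\Delta^2)=\nu^*+O(\Delta^2),\qquad \hat\theta=f(\xi)+O(\Delta^2).$$
The Jacobian of $(h,1-\nu H)$ with respect to $(\tau,\nu)$ is triangular and invertible at the base point, so $\Delta^2=O(\rho)$. Consequently, for some $L>0$,
$$\|s_{\hat\theta}-s_{f(\xi)}\|\le L\delta\rho$$
near the base point. Choose a cube centered there on which this bound holds, $L\rho\le1$ and $f(\xi)\in\Theta_0$. On this cube,
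$$(1-L\rho)s_{\hat\theta}+L\rho\,v=(1-L\rho)s_{f(\xi)}+L\rho\,(v+e)\qquad\text{with }\|e\|\le\delta. \tag{5}$$
The left side is polynomial in the state and the $r+2$ channels. The right side shows that it is anchored at $v$. For all $\xi$ near $\xi_0$, the correct guesses $(\tau^*(\xi),\nu^*(\xi))$ lie in the cube and turn (5) into $s_{f(\xi)}$.

By compactness of $B$, finitely many such constructions cover $\Theta$. After rescaling the cubes, we have polynomial maps $S_i(x,z')$ with $z'\in[-1,1]^{r+2}$ and feedbacks $v_i\in\mathcal V$. Each $S_i(\cdot,z')$ is anchored at $v_i$, and the graphs of these feedbacks together contain $T$.

*Step 3: joining the pieces.* Choose disjoint closed intervals $I_i\subset[-1,1]$ of positive length with midpoints $y_i$. Choose a path $V:[-1,1]\to\mathcal V$ that equals $v_i$ on $I_i$. Decrease $\delta$ so that it serves all pieces and every feedback within $\delta$ of the path is strict. Let $W(x,y)$ be a polynomial within $\delta/2$ of $V(y)(x)$. Put
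$$\lambda_i(y)=\Big(1-\frac{(y-y_i)^2}{4}\Big)^{N}\prod_{l\ne i}\Big(1-\frac{(y-y_i)^2}{(y_l-y_i)^2}\Big)^2 .$$
Then $\lambda_i\ge0$ on $[-1,1]$, $\lambda_i(y_i)=1$, and $1-\lambda_i\ge(y-y_i)^2/4$ on $I_i$. The product has a double zero at every other midpoint. Outside $I_i$, the first factor tends to zero uniformly as $N\to\infty$. For any $\eta>0$ and large $N$, we therefore have
$$\sum_{l\ne i}\lambda_l\le\eta(1-\lambda_i)\ \text{ on }I_i,\qquad \sum_l\lambda_l\le\eta\ \text{ outside the intervals}.$$
Choose $\eta$ with $\eta\sup\|S_l-W\|\le\delta/2$ for all $l$, and define
$$S(x,z',y)=W(x,y)+\sum_l\lambda_l(y)\big(S_l(x,z')-W(x,y)\big).$$
For $y$ outside the intervals, $S(\cdot,z',y)$ is within $\delta$ of $V(y)$ and hence strict. For $y\in I_i$ it equals $\lambda_iS_i+(1-\lambda_i)(v_i+e)$ with $\|e\|\le\delta$, so its graph lies in $T\cup\Omega$. At $y=y_i$ it equals $S_i$. This proves both inclusions. ∎

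### 2.2 Losslessness, universality and number of channels

An *inward field* is a continuous map $w:\Gamma\to\mathbb R^n$ for which some $c>0$ satisfies
$$u+t\big(w(x,u)+e\big)\in\mathcal C(x)\qquad\text{for all }(x,u)\in\Gamma,\ 0\le t\le1,\ \|e\|\le c. \tag{6}$$
This is a geometric form of the Mangasarian–Fromovitz constraint qualification. It allows corners and holes and excludes cusps. In this subsection, $\Omega$ denotes the interior of $\Gamma$ relative to $X\times\mathbb R^n$.

**Lemma 2 (Tips from tangency).** *If an inward field exists and (1) holds, then $\Gamma$ has uniform tips in $\Omega$, with $d=Lw(a,b)$ for a constant $L>0$.*

**Proof.** Put $L=2(K+1)/c$ and take $A$ from (1). Let $\|x-a\|^2<t<t_0$, and choose $u\in\mathcal C(x)$ with $\|u-\ell_\theta(x)\|\le Kt$. The distance from $(x,u)$ to $(a,b)$ is $O(\sqrt{t_0})$. By uniform continuity, one small $t_0$ ensures $\|w(x,u)-w(a,b)\|\le c/2$ and $Lt_0\le1$. Any $u'$ with $\|u'-\ell_\theta(x)-td\|<t$ then satisfies
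$$\|u'-u-Lt\,w(x,u)\|\le t+Kt+Ltc/2=cLt.$$
By (6), $u'\in\mathcal C(x)$. Hence the open set $P(\theta)$ lies in $\Gamma$, and thus in $\Omega$. ∎

**Theorem 3 (Existence of a lossless layer).** *Suppose an inward field exists. There is a lossless polynomial safety layer if and only if*

1. *every $\mathcal C(x)$ is connected,*
2. *a safe feedback exists, and*
3. *the tangency condition (1) holds.*

*In that case, $k+n+3$ channels suffice.*

**Proof.** Let $S$ be lossless. Then $\mathcal C(x)=S(x,Z)$ is connected and each $S(\cdot,z)$ is safe. Given $(a,b)\in\Gamma$, choose $z$ with $S(a,z)=b$ and put $A=\partial_xS(a,z)$. Taylor's formula on the convex hull of $X$ gives (1), uniformly in $z$.

Conversely, assume the three conditions. Lemma 2 gives uniform tips. Evaluating them at $x=a$ gives $t_2>0$ such that $b+tw(a,b)\in\Omega_a$ for all $(a,b)\in\Gamma$ and $0<t\le t_2$. The map $u\mapsto u+t_2w(x,u)$ thus turns a safe feedback into one with graph in $\Omega$. It also sends $\mathcal C(x)$ to a connected subset of $\Omega_x$. Every point of $\Omega_x$ is joined to this subset by a segment in $\Omega_x$, so $\Omega_x$ is connected. Apply Theorem 1 with $T=\Gamma$ and $r=k+n$. ∎

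The necessity argument uses only that $S$ is $C^2$. Under the assumptions of Theorem 3, replacing squares by other smooth activations therefore permits no additional constraints to be enforced without loss.

For convex sets, let $u^\star(x,u_{\mathrm{NN}})$ denote the Euclidean projection of a proposal $u_{\mathrm{NN}}$ onto $\mathcal C(x)$.

**Theorem 4 (Convex constraints).** *Let every $\mathcal C(x)$ be convex with nonempty interior. The following are equivalent: a universal polynomial safety layer exists, a lossless one exists, and (1) holds.*

*If they hold, let $\varepsilon>0$ and let $U$ be a box containing every $\mathcal C(x)$. There is a universal layer whose channels are a proposal $u_{\mathrm{NN}}\in U$ and a vector $z$ of $O((k+n)^2)$ further numbers, such that*
$$\|S(x,u_{\mathrm{NN}},z)-u^\star(x,u_{\mathrm{NN}})\|\le\varepsilon$$
*for all states and all channel values. Each feasible proposal is returned unchanged for a suitable $z$.*

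**Proof.** A universal layer is lossless, and a lossless layer gives (1) as above. Assume (1). Then $\mathcal C$ is Lipschitz in the Hausdorff distance, and $u^\star$ is continuous and semialgebraic.

If $\mathcal C(a)$ contains a ball of radius $2c$, comparison of support functions shows that $\mathcal C(x)$ contains the concentric ball of radius $c$ for $x$ near $a$. Hence $\Omega_x=\operatorname{int}\mathcal C(x)$. A partition of unity gives a feedback $v$ such that a ball of fixed radius around $v(x)$ lies in $\mathcal C(x)$. Thus $w=v(x)-u$ is an inward field, and Lemma 2 applies.

Treat $(x,u_{\mathrm{NN}})\in X\times U$ as the state, and define
$$T=\{((x,u),u):(x,u)\in\Gamma\},$$
$$\Omega'=\{((x,u_{\mathrm{NN}}),u):(x,u)\in\Omega,\ \|u-u^\star(x,u_{\mathrm{NN}})\|<\varepsilon\}.$$
The fibers of $\Omega'$ are convex. For small $t>0$, the graph of $(1-t)u^\star+tv$ lies in $\Omega'$. At $((a,b),b)\in T$, take the tip with matrix $[A\ \ 0]$ and vector $d$ from Lemma 2. On this tip, $(x,u)\in\Omega$, and both $u$ and $u^\star$ approach $b$ uniformly as $t_0\to0$. So $T$ has uniform tips in $\Omega'$. With $r=k+n$, Theorem 1 gives a polynomial $S'(x,u_{\mathrm{NN}},z)$ that has all stated properties except possibly universality.

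Take $r+1$ copies with a common proposal and separate channels $z_0,\dots,z_r$. With further channels $\mu_1,\dots,\mu_r\in[0,1]$, set
$$u^{(0)}=S'(x,u_{\mathrm{NN}},z_0),\qquad u^{(i)}=(1-\mu_i)u^{(i-1)}+\mu_iS'(x,u_{\mathrm{NN}},z_i),\qquad S=u^{(r)}.$$
By convexity, $S$ keeps the properties of $S'$.

Fix $\eta>0$. As a compact subset of $\mathbb R^r$, the graph $\Gamma$ is a union of $r+1$ sets $F_0,\dots,F_r$, each a finite disjoint union of arbitrarily small compact pieces (Ostrand, 1965). Enlarge the pieces of each $F_i$ to disjoint small compact neighborhoods in $\Gamma$. At $(x,u)\in\Gamma$ choose $u_{\mathrm{NN}}=u$. On each enlarged piece of $F_i$, let $z_i$ be a constant for which $S'$ returns one point of the piece unchanged. For small enough pieces, uniform continuity gives $\|S'(x,u,z_i)-u\|\le\eta$ on the whole enlarged piece.

Extend $z_i$ to a continuous map from $\Gamma$ into its box by the Tietze theorem. For $i\ge1$, let $\mu_i$ be continuous, equal to one on $F_i$ and zero outside its enlarged pieces. At a point of $F_i$, the value $u^{(i)}$ is within $\eta$ of $u$. Each later step mixes in only values with the same property. Hence $S$ is universal. ∎

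Additional channels cannot be avoided in general. The count in Theorem 3 is optimal up to an additive constant.

**Proposition 5 (Number of channels).** *Let $k,n\ge1$, let $X$ be the unit ball of $\mathbb R^k$, and let $\mathcal C(x)=\{u:\|u\|\le1+\|x\|\}$. A lossless polynomial layer exists, and each one has at least $k+n-1$ channels.*

**Proof.** Given $(a,b)\in\Gamma$, choose a unit vector $e$ with $e^\top a=\|a\|$. The affine feedback $b(1+e^\top x)/(1+\|a\|)$ is safe and passes through $(a,b)$. So (1) holds and Theorem 4 applies.

Let $S$ be lossless with $p$ channels. For unit vectors $e,u$ and $0<t<1$, choose $z_t$ with $S(te,z_t)=(1+t)u$. The nonnegative function $1+\|x\|-u^\top S(x,z_t)$ vanishes at $x=te$, so $\partial_xS(te,z_t)^\top u=e$. A limit point $z$ for $t\to0$ satisfies $S(0,z)=u$ and $\partial_xS(0,z)^\top u=e$. Thus the image of the proper algebraic set $\{z:\|S(0,z)\|^2=1\}$ under
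$$z\mapsto\big(S(0,z),\ \partial_xS(0,z)^\top S(0,z)\big)$$
contains the product of the two unit spheres. Comparing dimensions gives $p-1\ge k+n-2$. ∎

**Remark 6 (Learning through the layer).** Let the state $x(y)$ and a feasible target $\pi(y)$ depend continuously on features $y$ in a compact set. For a universal layer, it suffices for the network to approximate the continuous map $\zeta(x(y),\pi(y))$. The uniform error can therefore be made arbitrarily small without changing the layer. A layer that is only lossless has a semialgebraic, hence measurable, right inverse. This gives the same conclusion for the mean squared error under any distribution of the features. In both cases the output is feasible for all network weights, provided the network output lies in $Z$.

## 3 Enforcing overlapping state-dependent ellipsoids

We consider $m$ ellipsoids
$$\mathcal E_i(x)=\{u:g_i(x,u)\le1\},\qquad g_i(x,u)=(u-v_i(x))^\top M_i(x)(u-v_i(x)).$$
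The centers $v_i$ and the positive definite matrices $M_i$ are Nash on a neighborhood of the compact semialgebraic set $X$. This includes the rational data obtained from quadratic discrete-time barrier conditions for polynomial input-affine systems, provided the ellipsoids are nondegenerate.

### 3.1 Unions and intersections

The *overlap graph* at $x$ joins two indices when the interiors of their ellipsoids meet. It may change with the state.

**Corollary 7 (Unions).** *If the overlap graph is connected for every $x\in X$, then $\mathcal C(x)=\bigcup_i\mathcal E_i(x)$ has a lossless polynomial safety layer with $k+n+3$ channels, independently of $m$.*

**Proof.** A single ellipsoid has the inward field $v_i(x)-u$. It satisfies (1) by Taylor's formula for the safe feedbacks $v_i(x)+M_i(x)^{-1/2}e$ with $\|e\|\le1$. By Lemma 2, its graph has uniform tips in $\{g_i<1\}$. Hence $\Gamma$ has uniform tips in $\Omega=\{\min_ig_i<1\}$. This set has connected fibers and contains the graph of $v_1$. Apply Theorem 1 with $T=\Gamma$. ∎

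For intersections, let $J_x\in\mathbb R^{m\times k}$ and $J_u\in\mathbb R^{m\times n}$ be the Jacobians of $(g_1,\dots,g_m)$, and let $D=\operatorname{diag}(1-g_i)$. The tangency condition takes the form
$$J_xJ_x^\top\preceq K\,\big(J_uJ_u^\top+D\big). \tag{7}$$

**Theorem 8 (Intersections).** *Let $\mathcal C(x)=\bigcap_i\mathcal E_i(x)$ have nonempty interior for every $x\in X$. If (7) holds on $\Gamma$ for some $K$, a universal polynomial safety layer exists. Conversely, if a lossless layer exists and $X_0$ is a compact subset of the interior of $X$, then (7) holds for some $K$ at all points of $\Gamma$ over $X_0$.*

**Proof.** By the factorization lemma of Douglas (1966), inequality (7) at a point is equivalent to
$$J_x=-J_uA+D^{1/2}A',\qquad A^\top A+A'^\top A'\preceq KI \tag{8}$$
for some matrices $A,A'$.

Assume (8) at $(a,b)$ and write $s_i=1-g_i(a,b)$. Taylor's formula gives, with a uniform constant $C$,
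$$g_i\big(x,b+A(x-a)\big)\le1-s_i+\sqrt{Ks_i}\,\|x-a\|+C\|x-a\|^2\le1+(K/4+C)\|x-a\|^2.$$
By compactness, there is $\beta>0$ such that every state $x$ has a point $v$ with $g_i(x,v)\le1-\beta$ for all $i$. Moving toward $v$ and using convexity gives
$$\operatorname{dist}(u,\mathcal C(x))\le\beta^{-1}\|u-v\|\max_i\,(g_i(x,u)-1)_+ .$$
The two bounds give (1), and Theorem 4 applies.

Conversely, let $S$ be lossless, $a\in X_0$ and $S(a,z)=b$. The functions $\phi_i(x)=1-g_i(x,S(x,z))$ are nonnegative on a ball of fixed radius around $a$. Their first and second derivatives are uniformly bounded there. For one small $t>0$, independent of $a$ and $z$,
$$0\le\phi_i\big(a-t\nabla\phi_i(a)\big)\le\phi_i(a)-\tfrac t2\|\nabla\phi_i(a)\|^2 .$$
With $A=\partial_xS(a,z)$, row $i$ of $J_x+J_uA$ therefore has norm at most $\sqrt{2s_i/t}$. This is (8) with uniformly bounded $A$ and $A'$. ∎

If the gradients $\nabla_ug_i$ of the active constraints are linearly independent throughout $\Gamma$, then $J_uJ_u^\top+D\succ0$, and (7) holds by compactness. For generic data, (7) in turn forces this independence. By Sard's theorem, the full active gradients $\nabla_{(x,u)}g_i$ are independent for almost every choice of the radii. A dependence among the active $\nabla_ug_i$ then gives a vector in the kernel of the right side of (7) that is not in the kernel of the left side.

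For example, take $(u-x)^2\le1$ and $(u+x)^2\le1$ with $|x|\le\frac12$. The union of these intervals has a lossless layer. Their intersection has none, because (7) fails at $(x,u)=(0,1)$.

### 3.2 Explicit layer at prescribed depth and computational effort

Theorem 1 does not bound the degree. For intersections, the guessing step leads to a short explicit layer. It is feasible even where (7) fails, and it can lose only outputs at which $J_uJ_u^\top+D$ is nearly singular. Depth counts layers of square activations.

**Proposition 9 (Explicit layer).** *Fix $\Lambda\ge1$, $0<\beta\le1$ and $0<\gamma\le\frac12$. Consider convex quadratics $g_1,\dots,g_m$ on $\mathbb R^n$ with coefficients of modulus at most $\Lambda$ and feasible set $\mathcal C=\{u:g_i(u)\le1\text{ for all }i\}\subset[-1,1]^n$. Let $v$ satisfy $g_i(v)\le1-\beta$ for all $i$. There is one layer, polynomial in the coefficients, in $v$ and in its channels, with the following properties.*

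1. *Its output lies in $\mathcal C$ for all such data and all channel values.*
2. *It returns exactly every $u\in\mathcal C$ at which $J_uJ_u^\top+D\succeq\gamma^2I$, with channel values that are continuous in $u$ and the data.*
3. *Its depth is $N+4$, where $N=O(\log(nm\Lambda/(\beta\gamma)))$, and it uses $O(mn^2+m^2(n+m)+N)$ multiplications.*

*Every layer with the first two properties has depth at least $\log_2(1/\gamma)-O(1)$, already for $n=1$, $m=2$, $\Lambda=1$ and $\beta=\frac34$.*

**Proof.** The channels are $u\in[-1,1]^n$, a vector $y\in\mathbb R^m$ with entries of modulus at most $2(n+1)\sqrt\Lambda$, and a matrix $G\in\mathbb R^{(n+m)\times m}$ with entries of modulus at most $1/\gamma$. Let $H_i(u,y)=g_i(u)+y_i^2-1$, with Jacobian $J=[J_u\ \ 2\operatorname{diag}(y)]$. The layer computes
$$(u^+,y^+)=(u,y)-GH,\qquad \rho=\|H\|^2+\|I-JG\|_F^2,$$
$$\kappa=(1-\rho/\bar\rho)^{2^N},\qquad S=v+\kappa\,(u^+-v).$$
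Here $\bar\rho\ge1$ is a constant upper bound for $\rho$, polynomial in $n,m,\Lambda$ and $1/\gamma$.

Since $H$ is quadratic, $H_i(u^+,y^+)$ equals $((I-JG)H)_i$ plus a quadratic form in $GH$. Hence $g_i(u^+)\le1+L\rho$ for a constant $L$ that is also polynomial in these parameters. Choose the least $N$ with $2^N\ge L\bar\rho/\beta$. The inequality $\kappa\le(1+2^N\rho/\bar\rho)^{-1}$ gives $\kappa L\rho\le(1-\kappa)\beta$. By convexity,
$$g_i(S)\le(1-\kappa)(1-\beta)+\kappa(1+L\rho)\le1.$$

For $u$ as in the second property, put $y_i=\sqrt{1-g_i(u)}$. Then $H=0$ and $JJ^\top=J_uJ_u^\top+4D\succeq\gamma^2I$. The matrix $G=J^\top(JJ^\top)^{-1}$ has norm at most $1/\gamma$. It gives $\rho=0$ and $S=u$. Computing $u^+$ and $\rho$ takes three layers, $\kappa$ takes $N$ squarings, and $S$ takes one more layer. Counting the products in these formulas gives the third property.

For the lower bound, take $g_{1,2}=(u\pm x)^2$ with $|x|\le\frac12$ and $v=0$. Put $a=\gamma^2$. At $(x,u)=(a,1-a)$, the matrix $J_uJ_u^\top+D$ has determinant $16a(1-a)$ and trace at most $8$. Its smallest eigenvalue is thus at least $\gamma^2$.

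Fix channel values that return this output. We obtain a polynomial $s(x)$ with $|s(x)|\le1-|x|$ on $[-\frac12,\frac12]$ and $s(a)=1-a$. Then $s'(a)=-1$ and $s(-a)\le s(a)$, so Taylor's formula gives $s''\le-1/a$ somewhere in $[-a,a]$. Bernstein's inequality gives $|s''|\le C(\deg s)^2$ on $[-\frac14,\frac14]$, with an absolute constant $C$. Hence $\deg s\ge1/(\sqrt C\gamma)$. The coefficients are quadratic in $x$, and each layer at most doubles the degree. This proves the bound. ∎

## 4 Conclusion

Restricting a safety layer to additions and multiplications need not remove any feasible output. For compact semialgebraic constraints with an inward field, we characterized when a lossless polynomial layer exists. For convex sets with nonempty interior, the tangency condition alone decides this, and it also decides whether a universal layer exists. Unions of moving ellipsoids with a connected overlap graph always admit a lossless layer. For intersections with nonempty interior, a matrix inequality in the constraint gradients is sufficient, and it is necessary away from the boundary of the state set.

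The general construction uses additional channels and comes without a degree bound. We have not evaluated these layers in training. Open questions include explicit layers of small depth for unions with a changing overlap graph, and feasible sets that develop cusps or lose their interior at some states.

## References

J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

P. Cannarsa and P. R. Wolenski. Semiconcavity of the value function for a class of differential inclusions. *Discrete Contin. Dyn. Syst.*, 29:453–466, 2011.

A. Carbone and J. F. Fernando. Surjective Nash maps between semialgebraic sets. *Adv. Math.*, 438, 2024. arXiv:2306.00401.

R. G. Douglas. On majorization, factorization, and range inclusion of operators on Hilbert space. *Proc. Amer. Math. Soc.*, 17:413–415, 1966.

J. F. Fernando. On Nash images of Euclidean spaces. *Adv. Math.*, 331, 2018. arXiv:1503.05706.

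J. F. Fernando and C. Ueno. On polynomial images of a closed ball. *J. Math. Soc. Japan*, 75, 2023. arXiv:2401.12579.

R. Findeisen, S. Hirt, H. H. Nguyen, G. L. Zhang and H. Alsmeier. Enforcing ellipsoidal constraints in neural networks with a polynomial safety layer. arXiv:2611.19366, 2026.

K. Kubjas, P. A. Parrilo and B. Sturmfels. How to flatten a soccer ball. arXiv:1606.02253, 2016.

Y. Min and N. Azizan. HardNet: Hard-constrained neural networks with universal approximation guarantees. arXiv:2410.10807, 2024.

A. Ornelas. Parametrization of Carathéodory multifunctions. *Rend. Sem. Mat. Univ. Padova*, 83:33–44, 1990.

P. A. Ostrand. Dimension of metric spaces and Hilbert's problem 13. *Bull. Amer. Math. Soc.*, 71:619–622, 1965.

R. T. Rockafellar. Favorable classes of Lipschitz-continuous functions in subgradient optimization. In *Progress in Nondifferentiable Optimization*. IIASA, 1982.

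S. Schlor, A. Iannelli, J. Kim, H. Shim and F. Allgöwer. A polynomial-based QCQP solver for encrypted optimization. In *Proc. IEEE Conf. Decis. Control*, pages 7885–7891, 2025.

J. Tordesillas, V. Klemm, J. P. How and M. Hutter. RAYEN: Imposition of hard convex constraints on neural networks. arXiv:2307.08336, 2023.
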